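# EXACT CONDITIONS FOR STRONG MIXING OF LINEAR RECURSIVE ESTIMATORS AND LINEAR FILTERS WITH INDEPENDENT INPUT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerencsér showed that the normalized error of a recursive estimator is $L$-mixing in logarithmic time. He asked whether this result has a counterpart for the classical mixing conditions, and when a stable linear filter preserves those conditions. We show that the general counterpart is false and give exact criteria in the basic linear cases. For the stable recursion $x_n=x_{n-1}+n^{-1}(Ax_{n-1}+u_n)$, with finitely valued i.i.d. noise exciting every mode, the transformed error is strongly mixing if and only if $A$ is diagonalizable with integer eigenvalues. Otherwise its mixing coefficient is maximal at every lag. For the filter $x_n=Ax_{n-1}+u_n$, with $A$ stable and invertible, a non-degenerate state, and i.i.d. input having a moment of positive order, strong mixing holds if and only if some finite-time response satisfies Cramér's condition. No absolutely continuous component is needed. Only finite impulse response filters preserve mixing for all bounded inputs. Finally, strong mixing fails for the recursive prediction error estimator of the parameter and Hessian of a Gaussian autoregression of order at least two.

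**Keywords:** recursive estimation; strong mixing; $L$-mixing; ARMA processes; Cramér's condition.

## 1 Introduction

The objective of this paper is to find how far the mixing theorem for recursive estimators in [9] can be strengthened. Theorem 5.1 of that paper says that the estimation error, multiplied by $t^{1/2}$ and viewed in the time scale $r=\log t$, is $L$-mixing in the sense of [8]. This is one of the tools behind the pathwise regret formulas of [9]. Two questions are left open in Section 4 of [9]. Does a similar theorem hold for $\phi$-mixing? And when does an exponentially stable linear filter turn a $\phi_p$-mixing input into a $\phi_p$-mixing output? For finite $p$ these notions coincide with strong mixing.

*Earlier work* concerns mainly the second question. Sufficient conditions for independent inputs with densities are given in [10, 14, 15, 19]. For first-order autoregressions, Athreya and Pantula [2] require only that some finite-time response have an absolutely continuous component. In the other direction, Andrews [1] proved that strong mixing fails for Bernoulli input and a pole in $(0,1/2]$. We know of no necessary and sufficient condition in the literature, even in the first-order case. In stochastic approximation, strong mixing appears as a hypothesis on the input [13] and as a route to laws of large numbers [16]. For the error of a decreasing-gain recursion, the closest result known to us is the computation of the maximal correlation of partial sums in [6], which corresponds to the sample mean.

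The *first main result*, Theorem 3.1, classifies the linear recursive estimators driven by additive, finitely valued i.i.d. noise that excites every mode. Strong mixing holds exactly when the Jacobian $A$ satisfies $e^{2\pi iA}=I$. Thus the scalar gain $2/n$ gives a strongly mixing error, whereas $3/(2n)$ and $\sqrt2/n$ do not. There are two different arithmetic obstructions, one for non-integer eigenvalues and one for Jordan blocks.

The *second main result*, Theorem 4.1, is an exact criterion for stable, invertible, non-degenerate state equations with i.i.d. input, under a weak moment condition. The deciding property is Cramér's condition, which is much weaker than the smoothness assumed in the works above. Theorem 4.2 then identifies the scalar i.i.d. inputs that are good for every stable rational filter, and the filters that are good for every bounded mixing input.

Section 5 contains *two applications*. The first shows that Gaussian noise does not restore strong mixing for the benchmark algorithm of [9]. The second is a strongly mixing autoregression all of whose transition laws are singular.

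## 2 Strong mixing. Basic notions

For $\sigma$-algebras $\mathcal G,\mathcal H$ put
$$\alpha(\mathcal G,\mathcal H)=\sup_{G\in\mathcal G,\,H\in\mathcal H}|\mathrm P(GH)-\mathrm P(G)\mathrm P(H)|,\qquad \phi_p(\mathcal G|\mathcal H)=\sup_{G\in\mathcal G}\|\mathrm P(G|\mathcal H)-\mathrm P(G)\|_p .$$
Let $\rho(\mathcal G,\mathcal H)$ be the maximal correlation between square integrable variables measurable with respect to $\mathcal G$ and $\mathcal H$. Then $4\alpha\le\rho\le1$, see [3].

**Definition 2.1** *A process $z=(z_r)$ is strongly mixing if*
$$\alpha_z(\tau)=\sup_r\alpha\big(\sigma(z_s:s\le r),\ \sigma(z_s:s\ge r+\tau)\big)\to0\qquad(\tau\to\infty).$$

The notion of $\phi_p$-mixing is defined in the same way. We have $2\alpha=\phi_1\le\phi_p\le\phi_1^{1/p}$. Hence a proof of strong mixing covers every finite $p$, and a disproof covers every $p\le\infty$.

We will repeatedly use the following observation. If $G_i\in\mathcal G_i$ and $H_i\in\mathcal H_i$, then
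$$\mathrm P(G_i)\to\tfrac12,\quad \mathrm P(G_i\triangle H_i)\to0\qquad\text{imply}\qquad\alpha(\mathcal G_i,\mathcal H_i)\to\tfrac14. \tag{2.1}$$

**Definition 2.2** *A random vector $\xi$ satisfies Cramér's condition if $\limsup_{|t|\to\infty}|\mathrm Ee^{it\cdot\xi}|<1$.*

## 3 The transformed error process

Consider the recursion in $\mathbb R^d$
$$x_n=x_{n-1}+\frac1n(Ax_{n-1}+u_n),\qquad n\ge1, \tag{3.1}$$
with non-random $x_0$. It estimates $x^*=0$, and its transformed error process is
$$\tilde x_r=e^{r/2}x_{\lfloor e^r\rfloor},\qquad r\ge0 .$$

**Condition 3.1** *The eigenvalues of $A$ have real parts less than $-1/2$. The $u_n$ are i.i.d., have mean zero and take finitely many values. No complex left eigenvector $\ell$ of $A$ satisfies $\ell u_1=0$ almost surely.*

*Discussion of the condition.* The last requirement is controllability from the noise. Recursion (3.1) is the discrete-time form of the test example (4.2) of [9]. The products $\Pi_{N,n}=\prod_{n<j\le N}(I+A/j)$ satisfy $\|\Pi_{N,n}\|\le C(n/N)^\gamma$ for some $\gamma>1/2$. Thus $(x_n)$ is bounded, and it is never reset if the truncation domain is a large Lyapunov ellipsoid of $A$. The hypotheses of Theorem 4.2 of [9] are then met.

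$L$-mixing can also be seen directly. We have
$$x_N-\mathrm E(x_N|u_k,\,k>n)=\Pi_{N,n}(x_n-\mathrm Ex_n),$$
and every $L_q$-norm of the right hand side is $O(N^{-1/2}(n/N)^{\gamma-1/2})$. So $\tilde x$ is always $L$-mixing, at an exponential rate.

**Theorem 3.1** *Assume Condition 3.1.*

*(i) If $A$ is diagonalizable and all its eigenvalues are integers, then $\alpha_{\tilde x}(\tau)\le Ce^{-\tau/2}$.*

*(ii) In every other case $\alpha_{\tilde x}(\tau)=1/4$ for all $\tau>0$.*

*Discussion of the result.* The stochastic Newton method, $A=-I$, falls under (i). A partially stochastic Newton method in the sense of [9], with
$$A=\begin{pmatrix}-1&0\\1&-1\end{pmatrix},$$
falls under (ii). The proof of (ii) uses only the values $x_n$. It therefore applies to the piecewise linear interpolation, by which [9] embeds discrete-time recursions in the continuous-time setting of its Theorem 5.1.

We start with an identity. For an integer $a\ge1$ let $Q_a(k)=(k-1)\cdots(k-a+1)$, with $Q_1=1$. Suppose that $v_k=(1-a/k)v_{k-1}+g_k/k$. Multiplying by $kQ_a(k)$ makes this equation telescope, and we get
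$$NQ_a(N)\,v_N=\sum_{k=1}^NQ_a(k)g_k. \tag{3.2}$$

**Proof of Theorem 3.1 (i):** *Reduction to one noise variable.* Let $-b$ be the smallest eigenvalue of $A$. Put $n=\lfloor e^r\rfloor$ and $K=\lfloor e^\tau\rfloor$, so that $Kn\le\lfloor e^{r+\tau}\rfloor$. We may assume $K\ge 2\cdot 4^b$. For $1\le i\le n$ define
$$S_i=\Big(\sum_{j=0}^{K-1}j^l\,u_{i+jn}\Big)_{0\le l<b},\qquad 0^0=1 .$$
Apply (3.2) to $v_k=\ell x_k$, with $\ell$ running through a basis of left eigenvectors. Each $Q_a(i+jn)$ is a polynomial in $j$ of degree less than $b$. Hence every $x_N$ with $N\ge Kn$ is a function of $S_1,\dots,S_n$ and $(u_k)_{k>Kn}$. The past up to time $r$ is a function of $u_1,\dots,u_n$.

The pairs $(u_i,S_i)$ are i.i.d. and independent of $(u_k)_{k>Kn}$. By Lemma 6.1 it is enough to prove, after relabelling, that
$$\rho(\sigma(u_0),\sigma(S))^2\le C/K,\qquad\text{where } S=\Big(\sum_{j=0}^{K-1}j^lu_j\Big)_{0\le l<b}. \tag{3.3}$$

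*Hiding $u_0$.* Define signs $\epsilon_i$ by $\sum_{0\le i<2^b}\epsilon_i w^i=\prod_{0\le j<b}(1-w^{2^j})$. The zero of order $b$ at $w=1$ gives Prouhet's identities
$$\sum_{i=0}^{2^b-1}\epsilon_i\,i^l=0,\qquad 0\le l<b. \tag{3.4}$$
For each integer $h$ with $2^{-b}K<h\le(1+2^{-b})2^{-b}K$, form the block $\{ih:1\le i<2^b\}\subset[1,K)$. There are $m\ge4^{-b}K-1$ blocks. They are disjoint, since $i>i'$ implies $i/i'>1+2^{-b}>h'/h$.

Fix two values $z\ne z'$ of the noise. Call a block *positive* if $u_{ih}=z$ whenever $\epsilon_i=1$ and $u_{ih}=z'$ whenever $\epsilon_i=-1$. Call it *negative* if this holds with $z$ and $z'$ interchanged. By (3.4), turning a negative block into a positive one has the same effect on $S$ as changing $u_0$ from $z$ to $z'$.

Condition on the set of blocks that are positive or negative, and on all $u_j$, $j\ge1$, outside these blocks. Their number $M$ has law $\mathrm{Bin}(m,q')$, and the number of positive ones has conditional law $\mathrm{Bin}(M,q)$. Here $q'>0$ and $0<q<1$ do not depend on $K$. The conditional laws of $S$ for $u_0=z$ and for $u_0=z'$ are the images, under one map, of $\mathrm{Bin}(M,q)$ and of its shift by $1$.

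Let $P_z$ be the law of $S$ given $u_0=z$. The squared Hellinger distance is jointly convex and does not increase under maps. Thus Lemma 6.3 gives
$$\sum_s\big(\sqrt{P_z(s)}-\sqrt{P_{z'}(s)}\big)^2\le \mathrm E\frac1{(M+1)q(1-q)}\le\frac1{(m+1)q'q(1-q)}\le\frac CK .$$

Write $p_z=\mathrm P(u_0=z)$ and $\bar P=\sum_zp_zP_z$. If $g(u_0)$ has mean zero and variance one, the Cauchy–Schwarz inequality yields
$$\mathrm E\big[\mathrm E(g(u_0)|S)^2\big]\le\sum_zp_z\sum_s\frac{(P_z(s)-\bar P(s))^2}{\bar P(s)}\le\max_{z,z'}\sum_s\frac{(P_z(s)-P_{z'}(s))^2}{\bar P(s)} .$$
Since $(\sqrt{P_z}+\sqrt{P_{z'}})^2\le4\bar P/\min_z p_z$, we obtain (3.3). ∎

Part (ii) is the combination of Lemmas 3.1 and 3.2. The first uses convergence in a non-Archimedean metric to produce tail events. This device is familiar from random walks on affine groups, see [4].

**Lemma 3.1** *Assume Condition 3.1, and let $A$ have an eigenvalue $-a\notin\mathbb Z$. Then $\alpha_{\tilde x}\equiv1/4$.*

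**Proof:** For a corresponding left eigenvector $\ell$ we have
$$\ell x_n=\prod_{j=1}^n\Big(1-\frac aj\Big)\cdot\Big(\ell x_0+\sum_{k=1}^nc_k\,\ell u_k\Big),\qquad c_k=\frac{(k-1)!}{(1-a)\cdots(k-a)} .$$

*Choice of a valuation.* We claim that the field $F=\mathbb Q(a)$ has a discrete valuation $\nu$ with $\nu(c_k)\to\infty$.

Suppose first that $a$ is not an algebraic integer. Then some $\nu$ has $\nu(a)<0$: take minus the degree if $a$ is transcendental, and otherwise the valuation at a prime ideal in the denominator of $a$. Integers have non-negative valuation. So $\nu(j-a)=\nu(a)$ for all $j$, and $\nu(c_k)\ge k$.

If $a$ is an algebraic integer, its minimal polynomial $f$ has degree at least two. By Lemma 6.2, some prime $p$ divides none of the integers $f(j)$. Let $\nu$ belong to a prime ideal above $p$. Since $j-a$ divides $f(j)$ in the ring of integers of $F$, we have $\nu(j-a)=0$. Therefore $\nu(c_k)=\nu((k-1)!)\to\infty$.

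*Events that are never forgotten.* The variable $\ell u_1$ is not constant. Choose an $F$-linear functional $\chi$ on the $F$-span of its values such that $\zeta_k=\chi(\ell u_k)\in F$ is not constant. Then $Y_n=\sum_{k\le n}c_k\zeta_k$ is a function of $x_n$.

Consider the additive subgroup $F_m=\{y:\nu(y)\ge m\}$. Beyond a non-random time, every increment of $Y_n$ lies in $F_m$. So the coset $Y_n+F_m$ is eventually equal to a fixed random variable $Z_m$, and $Z_m$ is a function of $x_n$ for *every* large $n$.

It remains to show that $Z_m$ has small atoms. Let $D$ bound $|\nu(\delta)|$ for all non-zero differences $\delta$ of values of $\zeta_1$. Given $s$, choose $k_1<\dots<k_s$ and $m$ with
$$\nu(c_{k_{i+1}})>\nu(c_{k_i})+2D,\qquad m>\nu(c_{k_s})+D .$$
Fix all the other $\zeta_k$. If two choices of $(\zeta_{k_1},\dots,\zeta_{k_s})$ first differ at place $i$, by $\delta$, then the difference of the resulting sums has valuation $\nu(c_{k_i}\delta)<m$. They therefore give different values of $Z_m$.

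Hence every atom of $Z_m$ has mass at most $q^s$, where $q<1$ is the largest atom of $\zeta_1$. Some event in $\sigma(Z_m)$ then has probability within $q^s$ of $1/2$, and (2.1) applies. ∎

**Lemma 3.2** *Assume Condition 3.1, and let $A$ have a Jordan block of size at least two at an integer eigenvalue $-a$. Then $\alpha_{\tilde x}\equiv1/4$.*

**Proof:** *A harmonic sum.* Choose real rows $\ell\ne0$ and $\ell'$ with $\ell A=-a\ell$ and $\ell'A=-a\ell'+\ell$. Put $v_k=\ell x_k$ and $V_k=kQ_a(k)v_k$. By (3.2),
$$V_N=\sum_{k\le N}Q_a(k)\,\ell u_k,\qquad NQ_a(N)\,\ell'x_N=\sum_{k\le N}Q_a(k)(v_{k-1}+\ell'u_k).$$
Here $Q_a(k)=0$ for $1\le k<a$, and $Q_a(k)v_{k-1}=V_{k-1}/(k-a)$ for $k>a$.

Choose a $\mathbb Q$-linear functional $\chi$ that is integer-valued on the finitely many values of $\ell u_1$, $\ell'u_1$ and $v_{a-1}$, and for which $\chi(\ell u_1)$ is not constant. Set
$$\zeta_i=\chi(\ell u_{i+a-1}),\qquad Q(i)=Q_a(i+a-1),\qquad U(m)=\sum_{i=1}^mQ(i)\zeta_i .$$
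The integer $U(m)=\chi(V_{m+a-1})$ is a function of $x_{m+a-1}$. Applying $\chi$ to the second identity above shows that $x_{M+a}$ determines
$$\sum_{m=1}^M\frac{U(m)}m\pmod 1. \tag{3.5}$$

We will recover the macroscopic path of $U$ from this one number. For $0<s\le1$ let
$$B_M(s)=M^{1/2-a}\big(U(\lfloor sM\rfloor)-\mathrm EU(\lfloor sM\rfloor)\big).$$
The polynomial $Q$ is monic of degree $a-1$. Hence $B_M(s)$ has a non-degenerate centred normal limit law, and
$$\mathrm E|B_M(s)-B_M(s')|^2\le C(|s-s'|+1/M). \tag{3.6}$$
Call a sequence of random variables $(Y_M)$ *readable* if $Y_M-g_M(x_{M+a})\to0$ in probability for some functions $g_M$.

**Claim.** *If $s\in(0,1)$ is irrational and $K=\lfloor1/s\rfloor$, then $\sum_{j=1}^KB_M(js)/j$ is readable.*

By the prime number theorem, the interval $[sM,(s+\eta_M)M]$ contains at least $\eta_MM/(2\log M)$ primes if $\eta_M\to0$ slowly enough. Splitting these into groups of $a$ consecutive primes, we find primes $p_1<\dots<p_a$ with
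$$p_1/M\to s,\qquad p_a-p_1=O(\log M).$$
For large $M$ we have $\lfloor M/p_i\rfloor=K<p_i$. Multiply (3.5) by $K!$ and take the $p_i$-primary component in $\mathbb Q/\mathbb Z$. It follows that $x_{M+a}$ determines $Z_i/p_i$ modulo $1$, where
$$Z_i=\sum_{j=1}^K\frac{K!}j\,U(jp_i).$$
For $jp_1<k\le jp_i$ we have $Q(k)\equiv Q(k-jp_i)\pmod{p_i}$, and $Q(k-jp_i)=O(\log^{a-1}M)$. Consequently, uniformly over sample paths,
$$Z_i\equiv Z_1+O(\log^aM)\pmod{p_i}. \tag{3.7}$$

Put $\Delta=\prod_{i<l}(p_l-p_i)$, which is bounded by a power of $\log M$. The numbers $w_i=\Delta/\prod_{l\ne i}(p_l-p_i)$ are integers with $|w_i|\le\Delta$. Partial fractions give
$$\sum_{i=1}^a\frac{w_i}{p_i}=\frac{\Delta}{p_1\cdots p_a}=:\kappa .$$
By (3.7), the quantity $\sum_iw_iZ_i/p_i-\kappa\,\mathrm EZ_1$, which $x_{M+a}$ determines modulo $1$, is congruent to
$$\kappa K!\,M^{a-1/2}\sum_{j=1}^K\frac1jB_M(jp_1/M)+O(\Delta M^{-1}\log^aM). \tag{3.8}$$
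The factor in front of the sum has exact order $\Delta M^{-1/2}$. So (3.8) tends to zero in probability, and with probability tending to one it equals its own representative in $[-1/2,1/2)$. Divide that representative by the factor. The error becomes $O(M^{-1/2}\log^aM)$, and (3.6) proves the Claim.

*Inversion.* For $2\le j\le K$, the number $js$ is irrational, lies in $(0,1)$, and has $\lfloor1/(js)\rfloor<K$. By the Claim and induction on $K$, the sequence $B_M(s)$ is readable for every irrational $s\in(0,1)$.

Given $\tau$, take an irrational $s<e^{-\tau}$ and corresponding functions $g_M$. The event $\{B_M(s)>0\}$ is determined by $x_{\lfloor sM\rfloor+a-1}$. This event and $\{g_M(x_{M+a})>0\}$ satisfy (2.1), and for large $M$ their logarithmic times differ by more than $\tau$. This proves the lemma, and with it Theorem 3.1. ∎

## 4 The response of a stable linear filter

We now turn to the stationary solution in $\mathbb R^d$ of
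$$x_n=Ax_{n-1}+u_n,\qquad n\in\mathbb Z. \tag{4.1}$$

**Condition 4.1** *The eigenvalues of $A$ satisfy $0<|\lambda|<1$. The $u_n$ are i.i.d., with $\mathrm E|u_0|^\delta<\infty$ for some $\delta>0$. The law $\omega$ of $x_0=\sum_{j\ge0}A^ju_{-j}$ is not carried by an affine hyperplane.*

**Theorem 4.1** *Under Condition 4.1, the process $(x_n)$ is strongly mixing if and only if, for some $k\ge1$, the vector*
$$\xi^{(k)}=u_k+Au_{k-1}+\dots+A^{k-1}u_1$$
*satisfies Cramér's condition. In that case $\omega$ has a density.*

*Discussion of the result.* A discrete law has an almost periodic characteristic function, so it never satisfies Cramér's condition. Thus the example of [1] extends to every discrete input and every system in Condition 4.1.

A Fourier criterion for mixing is classical for random walks on the circle [17], where the characters diagonalize the transition operator. In (4.1) the contraction $A$ competes with the damping of high frequencies, and that damping may be arbitrarily weak. We handle this with Lemma 4.1, which localizes Cramér's condition without loss in the constant. The proof gives no rate of mixing.

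**Proof of necessity:** We first show that $\omega$ itself satisfies Cramér's condition. The differences of points in its support span $\mathbb R^d$, so $|\hat\omega(t)|<1$ on some set $0<|t|\le\varepsilon$. Let $c<1$ be the maximum of $|\hat\omega|$ on the annulus $\varepsilon/\|A^{-1}\|\le|t|\le\varepsilon$. If $|t|>\varepsilon$, then some $(A^T)^jt$ lies in this annulus, and
$$|\hat\omega(t)|\le|\hat\omega((A^T)^jt)|\le c .$$

Now $x_n=A^nx_0+\xi^{(n)}$, with independent terms. For $t'=(A^T)^nt$, the covariance of $e^{it\cdot x_n}$ and $e^{it'\cdot x_0}$ therefore equals
$$\mathrm Ee^{it\cdot\xi^{(n)}}\,\big(1-|\hat\omega(t')|^2\big).$$
Its modulus is at most $16\alpha_x(n)$, by the covariance inequality for bounded variables. If no $\xi^{(n)}$ satisfies Cramér's condition, it follows that $\alpha_x(n)\ge(1-c^2)/16$ for all $n$. ∎

For sufficiency we need three lemmas. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, and put $\theta_zv=v(\cdot-z)$. Let $\Pi_T$ be the orthogonal projection onto the frequencies $|t|\le T$.

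**Lemma 4.1** *Let $\xi$ satisfy Cramér's condition. There is a constant $C_0$ with the following property. For every finite Borel partition of $\mathbb R^d$ there is a $T<\infty$ such that*
$$\|v-\Pi_Tv\|^2\le C_0\,\mathrm E\|\theta_\xi v-V(\xi)\|^2$$
*for all $v\in L^2$ and all $L^2$-valued functions $V$ that are constant on the cells of the partition.*

**Proof:** Let $\mu$ be the law of $\xi$, and let $c=\limsup_{|t|\to\infty}|\hat\mu(t)|<1$. Put $\chi_t(z)=e^{-it\cdot z}$. Let $D(t)$ be the distance in $L^2(\mu)$ from $\chi_t$ to the finite-dimensional space of functions constant on the cells.

Take $|t_i|\to\infty$ with $D(t_i)\to D_*:=\liminf_{|t|\to\infty}D(t)$. Along a subsequence, the projections of $\chi_{t_i}$ on that space converge and $|t_{i+1}-t_i|\to\infty$. Hence
$$4D_*^2\ge\limsup_i\|\chi_{t_{i+1}}-\chi_{t_i}\|^2_{L^2(\mu)}\ge2-2c .$$
So $D(t)^2\ge(1-c)/4$ for all $|t|$ larger than some $T$. By Plancherel's theorem, with the unitary Fourier transform,
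$$\mathrm E\|\theta_\xi v-V(\xi)\|^2\ge\int D(t)^2|\hat v(t)|^2dt .$$
We may therefore take $C_0=4/(1-c)$, which does not depend on the partition. ∎

The next lemma concerns the mutual information $I$. Comparing entropies at successive scales is an idea from the study of infinite convolutions, see [7].

**Lemma 4.2** *Under Condition 4.1, $I(u_1;x_1)\le-\log|\det A|$.*

**Proof:** Let $Z$ be an independent standard Gaussian vector, and let $h_j$ be the differential entropy of $x_0+A^jZ$. It is at least the entropy of $A^jZ$, so $h_j>-\infty$. Also $\sup_jh_j<\infty$, because the $\delta$-th moments of these vectors are bounded. By stationarity,
$$I(u_1;\,x_1+A^{j+1}Z)=h_{j+1}-h\big(A(x_0+A^jZ)\big)=h_{j+1}-h_j-\log|\det A| .$$
A sequence that is bounded above has $\liminf(h_{j+1}-h_j)\le0$. Since $A^jZ\to0$, the claim follows from the lower semicontinuity of relative entropy under weak convergence. ∎

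The third lemma is related to the study in [11] of the translations that preserve the class of a singular measure. We prove it directly.

**Lemma 4.3** *Let $\xi$ and $W$ be independent, let $\xi$ satisfy Cramér's condition, and let $I(\xi;\xi+W)<\infty$. Then the law $\omega'$ of $W$ has a density.*

**Proof:** The joint law of $(\xi,\xi+W)$ has a density $k(z,y)$ with respect to the product of its marginals. Fix $\eta>0$. By martingale convergence, there is a finite partition such that averaging $k$ in $z$ over its cells changes $k$ by at most $\eta$ in $L^1$.

The conditional law of $\xi+W$ given $\xi=z$ is the translate $\theta_z\omega'$. Thus there are probability measures $m(z)$, constant on the cells, with
$$\mathrm E\|\theta_\xi\omega'-m(\xi)\|_{\rm var}\le\eta .$$
Let $f_s$ be the convolution of $\omega'$ with the $N(0,sI)$ density. Convolution does not increase the variation norm, and $(\sqrt a-\sqrt b)^2\le|a-b|$. Applying Lemma 4.1 to the square roots of the smoothed measures, we find
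$$\|\sqrt{f_s}-\Pi_T\sqrt{f_s}\|^2\le C_0\eta,$$
with $T$ independent of $s$. It follows that
$$\|\theta_zf_s-f_s\|_{L^1}\le2\|\theta_z\sqrt{f_s}-\sqrt{f_s}\|\le2\big(T^2|z|^2+4C_0\eta\big)^{1/2}.$$
Letting $s\to0$ gives the same bound for $\|\theta_z\omega'-\omega'\|_{\rm var}$. As $\eta$ is arbitrary, this norm tends to zero when $z\to0$. Hence $f_s\,dx\to\omega'$ in variation, and $\omega'$ is absolutely continuous. ∎

**Proof of sufficiency:** *Reduction.* Let $\mathcal TF(x)=\mathrm EF(Ax+u_1)$ be the transition operator. Let $\mathcal B$ be the set of real Borel functions bounded by $1$, and let $\mathrm{sd}(F)$ denote the standard deviation under $\omega$. By the Markov property it suffices to prove
$$\sup_{F\in\mathcal B}\mathrm{sd}(\mathcal T^nF)\to0. \tag{4.2}$$
The left hand side is non-increasing in $n$. Passing to the chain $(x_{kn})$, we may therefore assume that $\xi=u_1$ satisfies Cramér's condition.

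By Lemmas 4.2 and 4.3, the vector $Ax_0$ has a density $f$. In particular $\omega$ has a density. Put $r=\sqrt f$.

*Functions that lose little variance.* For $F\in\mathcal B$ let $G(w)=\mathrm EF(w+\xi)$, so that $\mathcal TF(x)=G(Ax)$. Define
$$\mathcal E(F)=\mathrm{sd}(F)^2-\mathrm{sd}(\mathcal TF)^2=\mathrm E\big(F(Ax_0+\xi)-G(Ax_0)\big)^2 .$$
A change of variables gives the key identity
$$\mathcal E(F)=\mathrm E\|\theta_\xi(Gr)-F\,\theta_\xi r\|^2. \tag{4.3}$$

Fix $\eta>0$. The map $z\mapsto\theta_zr$ is bounded and continuous into $L^2$. So there is a Borel function $R$ with finitely many values in $L^2$ such that $\mathrm E\|\theta_\xi r-R(\xi)\|^2\le\eta^2$. Apply Lemma 4.1 with $v=Gr$ and $V(z)=F\cdot R(z)$. By (4.3) there is a $T$, independent of $F$, such that
$$\mathcal E(F)\le\eta^2\qquad\text{implies}\qquad\|Gr-\Pi_T(Gr)\|\le2\sqrt{C_0}\,\eta. \tag{4.4}$$

The set $\{\Pi_Tv:|v|\le r\}$ is totally bounded in $L^2$. Indeed, these $v$ are uniformly small outside a large ball, and restriction to a ball followed by $\Pi_T$ is a Hilbert–Schmidt operator. Moreover, the correspondence $\mathcal TF\mapsto Gr$ is an isometry from $L^2(\omega)$ into $L^2(\mathbb R^d)$. Hence (4.4) shows that
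$$\{\mathcal TF:F\in\mathcal B,\ \mathcal E(F)\le\eta^2\}$$
is covered by finitely many $L^2(\omega)$-balls of radius $C_1\eta$, where $C_1=4\sqrt{C_0}+1$. Call their centres $\varphi_1,\dots,\varphi_L$.

*Conclusion.* For any $F\in\mathcal B$ we have $\sum_{j\ge0}\mathcal E(\mathcal T^jF)\le1$. So $\mathcal E(\mathcal T^jF)\le\eta^2$ for some $j\le J:=\lceil\eta^{-2}\rceil$. Since $\mathcal T$ does not increase standard deviations,
$$\mathrm{sd}(\mathcal T^{J+1+m}F)\le C_1\eta+\max_l\mathrm{sd}(\mathcal T^m\varphi_l).$$
Finally, $\mathcal T^m\varphi_l(x_{-m})=\mathrm E(\varphi_l(x_0)\,|\,u_i,\ i\le-m)$. This converges in mean square to a constant, by reverse martingale convergence and Kolmogorov's zero-one law. The limit in (4.2) is thus at most $C_1\eta$, and $\eta$ is arbitrary. ∎

Next consider scalar filters
$$y_n=\sum_{j\ge0}h_je_{n-j},\qquad H(z)=\sum_{j\ge0}h_jz^j .$$
Such a filter is exponentially stable if $|h_j|\le C\lambda^j$ for some $\lambda<1$.

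**Theorem 4.2** *(i) Let $(e_n)$ be i.i.d., real and non-constant, with a finite moment of some positive order. The response of every exponentially stable rational filter is strongly mixing if and only if $e_0$ satisfies Cramér's condition.*

*(ii) Let $(e_n)$ be independent fair signs, and let the filter be exponentially stable, not necessarily rational. If infinitely many $h_j$ are non-zero, then $\alpha_y(n)=1/4$ for all $n\ge1$. Consequently, for each $1\le p\le\infty$, an exponentially stable filter preserves $\phi_p$-mixing of all bounded inputs if and only if its impulse response is finite.*

**Proof of (i):** Assume Cramér's condition. Polynomial $H$ are trivial. Any other stable rational $H$ is the sum of a polynomial and $c^T(I-zA)^{-1}b$, where $A$ is stable and invertible and $(A,b)$ is controllable. Consider (4.1) with $u_n=be_n$.

By controllability, $\max_{j<d}|t\cdot A^jb|\to\infty$ as $|t|\to\infty$. So $\xi^{(d)}$ satisfies Cramér's condition, which also makes $\omega$ non-degenerate. Theorem 4.1 shows that $(x_n)$ is strongly mixing. So is $(y_n)$, being a fixed function of finitely many consecutive states.

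Conversely, let $\psi$ be the characteristic function of $e_0$, and suppose $|\psi(t_i)|\to1$ with $t_i\to\infty$. From $1-|\psi(2t)|^2\le4(1-|\psi(t)|^2)$ we get $|\psi(2^jt_i)|\to1$ for every $j\ge0$. Take $A=1/2$ and $u_n=e_n$. The characteristic function of $\xi^{(k)}$ at $2^{k-1}t_i$ then tends to $1$ in modulus, for every $k$. By Theorem 4.1 this response is not strongly mixing. ∎

**Proof of (ii):** *The past output determines the past input.* After a time shift, assume $h_0\ne0$. Write $H=H_1H_2$, where the polynomial $H_1$ collects the zeros in the closed unit disc. Then $1/H_2$ is an exponentially stable causal filter, so $(y_k)_{k\le0}$ determines $((H_1e)_k)_{k\le0}$.

Suppose two sign sequences indexed by $k\le0$ have the same image under $H_1$. Their difference takes finitely many values and solves a linear recurrence with non-zero extreme coefficients. It is therefore periodic. If it is not zero, both sequences are constant along an infinite arithmetic progression, and such sequences form a null set. Off this set the map is injective, and its inverse is Borel by the Lusin–Souslin theorem.

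*A common event.* It follows that $Y=\sum_{j\ge n}h_je_{n-j}$ is almost surely a function of $(y_k)_{k\le0}$. By Lemma 6.4 it has no atoms. The difference $y_n-Y$ takes values in a finite set $D$.

For each $\varepsilon>0$, the set of $t>0$ with $\max_{z\in D}|e^{itz}-1|<\varepsilon$ has positive lower density. By Wiener's theorem, for each integer $m\ge1$ the average of $|\mathrm Ee^{imtY}|^2$ over $0\le t\le T$ tends to zero. We can therefore choose $t_i$ so that $t_i(y_n-Y)\to0$ modulo $2\pi$, while $t_iY$ is asymptotically uniform modulo $2\pi$. The events $\{\cos t_iY>0\}$ and $\{\cos t_iy_n>0\}$ satisfy (2.1).

For the last assertion, note that independent signs are $\phi_\infty$-mixing, and that a finite impulse response only shortens the gap between past and future by a fixed amount. ∎

## 5 Two applications

*The recursive prediction error method.* Theorem 4.1 might suggest that smooth noise is all that a strong mixing version of Theorem 5.1 of [9] requires. It is not.

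Let $(y_n)_{n\ge0}$ be a stationary Gaussian AR($p$) process with $p\ge2$. Let $(\theta_n,R_n)$ be the recursive prediction error estimator with resetting, (2.13)–(2.16) of [9]. Its Hessian estimate is updated by
$$R_n=R_{n-1}+\frac1n(\psi_n\psi_n^T-R_{n-1}),\qquad\psi_n=(y_{n-1},\dots,y_{n-p})^T, \tag{5.1}$$
with zeros in place of observations at negative times. If the proposed pair leaves the interior of a compact domain, on which $R$ is positive definite, it is reset to a non-random value $(\theta_0,R_0)$.

**Theorem 5.1** *Assume the conditions of Theorem 2.3 of [9]. Then the transformed error process of $(\theta_n,R_n)$ has strong mixing coefficient $1/4$ at every lag.*

**Proof:** The cited theorem says that every $L_q$-norm of the estimation error is $O(n^{-1/2})$. By the Borel–Cantelli lemma, the estimator converges almost surely to an interior point of the domain, and the proposed steps tend to zero. So there are finitely many resets. There is at least one, because the matrix proposed at time $1$ is singular. Let $\sigma\ge1$ be the time of the last reset, and put
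$$J_n=n(R_n^{11}-R_n^{22})-y_{n-1}^2 .$$
For $n>\sigma$, equation (5.1) gives both $J_n=J_{n-1}$ and
$$J_n=J_n':=(n-1)R^{11}_{n-1}-nR^{22}_n .$$
Thus $J'_n$, a function of two consecutive estimates, is eventually equal to
$$J_\sigma=\sigma(R_0^{11}-R_0^{22})-y_{\sigma-1}^2 .$$
This variable has no atoms, since $\sigma$ takes countably many values and no $y_k^2$ has an atom. Let $c$ be a median of $J_\sigma$. The events $\{J'_n\le c\}$ and $\{J'_{n^2}\le c\}$ satisfy (2.1), and their logarithmic times move apart. ∎

*An autoregression with Cantor input.* Let each $e_n$ be an independent copy of $\sum_{j\ge1}\pm3^{-j}$, with independent fair signs. Its characteristic function is $\psi(t)=\prod_{j\ge1}\cos(3^{-j}t)$. For $|t|\ge3$, one of the arguments has modulus in $(1/3,1]$, so $|\psi(t)|\le\cos(1/3)$. By Theorem 4.1, the process
$$x_n=\tfrac13x_{n-1}+e_n$$
is strongly mixing and has a stationary density.

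On the other hand, $\psi(2\pi3^m)$ has the same non-zero value for all $m\ge0$. Hence the characteristic function of $\xi^{(k)}$ does not vanish at infinity, and by Lemma 6.4 its law is singular. So every transition law of the chain, over any number of steps, is singular with respect to the stationary law. Its strong mixing cannot be obtained by the Harris chain methods of [2, 14].

**Conclusion.** $L$-mixing cannot be replaced by any $\phi_p$-mixing condition in Theorem 5.1 of [9], even for linear recursions with bounded independent noise. For additive, finitely valued i.i.d. noise that excites every mode, the replacement is possible for finite $p$ exactly when $e^{2\pi iA}=I$. For state equations under Condition 4.1, Cramér's condition on a finite-time response is the exact criterion. We have not obtained a mixing rate in Theorem 4.1, nor a criterion for a prescribed dependent input or a prescribed partial observation of the state.

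## 6 Appendix: Auxiliary results

The first lemma is due to Csáki and Fischer [5]; see also [3].

**Lemma 6.1** *If the $\sigma$-algebras $\mathcal G_i\vee\mathcal H_i$ are independent, then $\rho(\bigvee_i\mathcal G_i,\bigvee_i\mathcal H_i)=\sup_i\rho(\mathcal G_i,\mathcal H_i)$.*

The next is a consequence of the theorems of Jordan and Chebotarev; see [18].

**Lemma 6.2** *A monic irreducible polynomial in $\mathbb Z[X]$ of degree at least two has no root modulo $p$ for infinitely many primes $p$.*

**Lemma 6.3** *Let $b_k$, $k\in\mathbb Z$, be the probabilities of $\mathrm{Bin}(M,q)$, with $0<q<1$. Then*
$$\sum_k\big(\sqrt{b_k}-\sqrt{b_{k-1}}\big)^2\le\frac1{(M+1)q(1-q)} .$$

**Proof:** The numbers $b_k'=(1-q)b_k+qb_{k-1}$ are the probabilities of $\mathrm{Bin}(M+1,q)$, and the left hand side is at most $\sum_{k=0}^{M+1}(b_k-b_{k-1})^2/b_k'$. Now
$$\frac{b_k-b_{k-1}}{b'_k}=\frac{(M+1)q-k}{(M+1)q(1-q)},$$
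so the formula for the binomial variance gives the result. ∎

The last lemma combines Lévy's continuity criterion with the Jessen–Wintner law of pure types; see [12].

**Lemma 6.4** *Let $\sum_j|c_j|<\infty$, with infinitely many $c_j\ne0$. Then $\sum_j\pm c_j$, with independent fair signs, has no atoms, and its law is either singular or absolutely continuous.*
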